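# Asynchronous Distributed Optimization at the Transport Cost of the Multipliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $n$ processors, each woken by its own random timer, must minimize a sum of private convex functions, which may be non-smooth and may encode constraints. Notarnicola and Notarstefano showed that a randomized dual proximal gradient method converges with high probability when every node has a strongly convex cost. Accelerating such methods gives bounds of order $n\mathcal R/\sqrt\varepsilon$ wake-ups, where $\mathcal R$ is a weighted Euclidean norm of the optimal multipliers. We replace $\mathcal R$, up to logarithms, by $W/\sqrt\sigma$. Here $W$ is the cost of transporting the multipliers through the graph and $\sigma$ is the sum of the local convexity moduli, all but one of which may vanish. The new quantity never exceeds $\mathcal R$ and can be smaller by a factor of order $n$. Each link of our algorithm finds its own step-size, and no node knows $n$, $W$ or any modulus. The rate $1/\sqrt\varepsilon$ persists when only the total cost is strongly convex. A lower bound shows that $W/\sqrt\sigma$ is the right quantity on every graph.

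## I. Introduction

Estimation, learning and control over peer-to-peer networks lead to optimization problems whose costs and constraints are spread over many processors. The processors share no clock and know little about the network. Their data may also be uneven: a few links may carry most of the disagreement, and a single node may hold too little information to have a strongly convex cost.

Our starting point is [1], where randomized block-coordinate descent [2] is applied to a dual problem. Each node has a strongly convex term and a convex term, and is woken by an exponential timer. The main theorem of [1] states that the dual gap is at most $\varepsilon$ with probability $1-\rho$ after some number $\bar t(\varepsilon,\rho)$ of wake-ups. Related dual ascent methods for deterministic schedules are studied in [3].

Accelerated coordinate descent [4] reduces the dependence on $\varepsilon$ to $1/\sqrt\varepsilon$, with primal guarantees given in [5]. The same order is obtained in [6] by an asynchronous primal-dual method. These schemes use a global iteration counter, and in the present setting they need every local cost to be strongly convex. For smooth costs, [7] replaces the counter by a common clock. The synchronous method of [8] needs strong convexity only of the sum of the smooth terms. In the optimal methods of [9], the graph enters through its spectral gap, or through its diameter when a master node collects the data.

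This paper makes two contributions. The main one is an algorithm, driven by the timers of [1], that reaches accuracy $\varepsilon$ at every node within

$$\widetilde O\Big(\frac{nW}{\sqrt{\sigma\varepsilon}}\Big)+O\Big(n\log\frac n\rho\Big)$$

wake-ups, plus a start-up term. Neither the start-up term nor the hidden logarithms depend on $\varepsilon$, $\rho$ or the dimension. The number $W$ is the sum of the norms of the optimal multipliers, and $\sigma$ is the sum of the local moduli. The same algorithm keeps the order $1/\sqrt\varepsilon$, with another constant, when only the total cost grows quadratically. The second contribution is a lower bound for every graph and every pattern of multiplier sizes on its edges. It matches the leading term up to logarithms, in synchronous rounds on all graphs and in wake-ups on graphs of bounded degree.

The exponent of $\varepsilon$ is therefore not new. To our knowledge, what is new is the quantity $W/\sqrt\sigma$, and the fact that a local rule attains it without local strong convexity or knowledge of the problem. There are three costs relative to [1]. The local minimization has an added proximal term, since the linearly perturbed problem of [1] may have no solution here. A node that is ahead of a neighbor skips its turn. A dual solution, if one is wanted, is assembled afterwards on a spanning tree. All our bounds are dimension-free, and we do not compete with cutting-plane methods in low dimension.

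Several ingredients are borrowed. The basic step is the diagonally preconditioned primal-dual step of [10]. Resetting a coordinate while doubling its step-size comes from online learning [11]. Letting dual magnitudes weight the primal metric is akin to area convexity [12]. Shrinking balls adapt to an unknown modulus as in [13], and the waiting rule is a local synchronizer [14].

Section II states the problem and Section III its dual. Section IV presents the algorithms and Section V analyzes them. Section VI gives examples.

*Notation.* The conjugate of $h$ is $h^*$, and $\operatorname{prox}_{\alpha h}(v)=\arg\min_x\{h(x)+\|x-v\|^2/(2\alpha)\}$. The indicator function of $X$ is $I_X$. The projection onto the Euclidean ball of center $c$ and radius $r$ is $\Pi_{c,r}$.

## II. Problem set-up and network model

Let $\mathcal G=(\{1,\dots,n\},\mathcal E)$ be a connected undirected graph with $n\ge2$, diameter $D$, maximum degree $\Delta$ and neighbor sets $\mathcal N_i$. Node $i$ can evaluate the proximal operators of two closed proper convex functions $f_i,g_i$ on $\mathbb R^d$. The problem is

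$$\min_x\ F(x):=\sum_{i=1}^n\big(f_i(x)+g_i(x)\big).$$

**Assumption II.1 (Multipliers).** There are a point $x^\star$ and vectors $\nu_i^\star\in\partial f_i(x^\star)$, $\mu_i^\star\in\partial g_i(x^\star)$ with $\sum_i(\nu_i^\star+\mu_i^\star)=0$.

For strongly convex $f_i$, this says that the dual problem has a minimizer, which is the property used in the proof in [1].

**Assumption II.2 (Curvature).** One of the following holds.

- **(C1)** Each $f_i-\frac{\sigma_i}2\|\cdot\|^2$ is convex, where $\sigma_i\ge0$ and $\sigma:=\sum_i\sigma_i>0$.
- **(C2)** The relative interiors of the domains of all $f_i,g_i$ have a common point, and for some $\sigma>0$ we have $F(x)-F(x^\star)\ge\frac\sigma2\|x-x^\star\|^2$ for all $x$.

The setting of [1] is (C1) with every $\sigma_i>0$.

## III. Dual problem and transport cost

As in [1], the dual vector $y$ has one block $y_i=((\lambda_i^j)_{j\in\mathcal N_i},\mu_i)$ per node. The dual cost is

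$$\Gamma(y)=\sum_i\big(f_i^*(\nu_i(y))+g_i^*(\mu_i)\big),\qquad \nu_i(y)=-\sum_{j\in\mathcal N_i}(\lambda_i^j-\lambda_j^i)-\mu_i .$$

By the Fenchel–Young inequality, $\Gamma(y)\ge-F(x^\star)$, with equality exactly when $\nu_i(y)\in\partial f_i(x^\star)$ and $\mu_i\in\partial g_i(x^\star)$ for all $i$. Such a $y$ exists because $\mathcal G$ is connected. Hence $\Gamma^\star:=\min\Gamma=-F(x^\star)$. The *transport cost* is

$$W:=\min\Big\{\sum_i\Big(\|\mu_i\|+\sum_{j\in\mathcal N_i}\|\lambda_i^j\|\Big):\ \Gamma(y)=\Gamma^\star\Big\}.$$

Fix $y^\star$ attaining this minimum, and let $\nu_i^\star,\mu_i^\star$ be the corresponding subgradients. When $g_i=0$, $W$ is the cost of a cheapest flow that balances the vectors $\nu_i^\star$.

**Remark III.1 (Comparison with Euclidean bounds).** Let all $\sigma_i>0$. Coordinate methods started at $y=0$ have bounds involving $\sum_iL_i\|y_i\|^2$, where $y$ is optimal and the $L_i$ are block Lipschitz constants. Take $f_i=\frac{\sigma_i}2\|\cdot\|^2$ and move all components of $y_i$ by the same vector. This shows that a constant valid for the whole class satisfies $L_i\ge(|\mathcal N_i|+1)/\sigma_i$. (The constant printed in [1] is smaller at large degrees and has to be enlarged.) So these bounds involve at least

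$$\mathcal R^2:=\min_{\Gamma(y)=\Gamma^\star}\ \sum_i\frac{|\mathcal N_i|+1}{\sigma_i}\|y_i\|^2 .$$

Two applications of the Cauchy–Schwarz inequality give $W/\sqrt\sigma\le\mathcal R$. □

We treat edges and local functions alike and call both *links*. Let $\mathbf x=(x_1,\dots,x_n)$.

- An edge $a=(i,j)$, oriented arbitrarily, has $A_a\mathbf x=x_i-x_j$, $h_a=I_{\{0\}}$ and $u_a^\star=\lambda_i^{j\star}-\lambda_j^{i\star}$.
- Node $i$ has two *private* links $(i,f)$ and $(i,g)$. Both have $A_a\mathbf x=x_i$, and $(h_a,u_a^\star)$ is $(f_i,\nu_i^\star)$ or $(g_i,\mu_i^\star)$, respectively.

Let $\mathcal P$ be the set of private links, and write $a\ni i$ if link $a$ touches node $i$. We identify $z\in\mathbb R^d$ with $(z,\dots,z)$. Then

$$u_a^\star\in\partial h_a(A_ax^\star),\qquad \sum_aA_a^\top u_a^\star=0,\qquad \sum_a\|u_a^\star\|\le3W.\tag{1}$$

## IV. Distributed algorithms with self-tuning links

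### A. Synchronous algorithm

The algorithm works in *phases*. During a phase, node $i$ keeps $x_i$ in a ball of radius $r$ around its own center $c_i$. Link $a$ stores a multiplier $u_a$, its last increment $v_a$ and a step-size $\alpha_a$. When the multiplier becomes large compared with $\alpha_ar$, the link discards it and doubles $\alpha_a$. The only parameter is a constant $\delta>0$.

**Algorithm 1 (phase with radius $r$ and length $T$).**

*Initialization:* $x_i=c_i$, $u_a=v_a=0$, $\alpha_a=\delta/r$.

*Evolution:* in each of $T$ rounds,

1. Each node computes and broadcasts
$$x_i\leftarrow\Pi_{c_i,r}\Big(x_i-\frac{\big[\sum_aA_a^\top(u_a+v_a)\big]_i}{2\sum_{a\ni i}\alpha_a}\Big).$$
2. Each link computes
$$p_a=\operatorname{prox}_{h_a/\alpha_a}(A_a\mathbf x+u_a/\alpha_a),\qquad \tilde u_a=u_a+\alpha_a(A_a\mathbf x-p_a).$$
3. If $\|\tilde u_a\|\le10\alpha_ar$, the link *accepts* and sets $(u_a,v_a)\leftarrow(\tilde u_a,\tilde u_a-u_a)$. Otherwise it *rejects* and sets $(u_a,v_a,\alpha_a)\leftarrow(0,0,2\alpha_a)$.

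*End:* $c_i\leftarrow\bar x_i$, the average of the $T$ values computed in step 1.

On an edge $p_a=0$, and both endpoints perform steps 2 and 3 on their own copies of the link variables.

Phases are grouped into *epochs* $m=1,2,\dots$. Epoch $m$ starts from $c_i=0$ and runs the phases $q=2m,2m-1,\dots,-2m$, with

$$r_q=2^{q-m},\qquad T_q=\big\lceil 2^m/(1+|q|)^2\big\rceil .\tag{2}$$

The estimate $\hat x_i$ of node $i$ is its final center in the last epoch that it has completed.

### B. Node-based asynchronous algorithm

**Assumption IV.1 (Timers).** The waiting times of all nodes are independent and have the same exponential distribution.

The successive awake nodes are then independent and uniform. We write $t$ for the total number of wake-ups, which no node knows.

**Algorithm 2 (node $i$).** The node counts its own broadcasts in $k_i$, initially $0$. Rounds are numbered consecutively across phases and epochs.

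*Idle:* store incoming messages.

*Awake:* if some neighbor has sent fewer than $k_i$ messages, return to idle. Otherwise:

1. If $k_i\ge1$, perform steps 2 and 3 of round $k_i$ with the $k_i$-th message of each neighbor. Start a new phase or epoch if (2) requires it.
2. Perform step 1 of round $k_i+1$, increase $k_i$ by one, and return to idle.

A wake-up costs at most two proximal evaluations and one broadcast of a vector in $\mathbb R^d$. The counters of neighbors differ by at most one, so two stored messages per neighbor suffice. For any order of wake-ups, the computed values are those of the synchronous algorithm.

### C. Recovery of a dual solution

This optional step applies under (C1). For a phase and a private link $a$, let $\bar u_a$ be the average of the accepted values of $u_a$, or $0$ if there are none. Set

$$\zeta=\sum_{a\in\mathcal P}\bar u_a,\qquad \nu_i=\bar u_{(i,f)}-\frac{\sigma_i}\sigma\zeta,\qquad \mu_i=\bar u_{(i,g)} .$$

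On a rooted spanning tree, if $j$ is the parent of $i$, let $\lambda_i^j$ be minus the sum of $\nu_l+\mu_l$ over the subtree of $i$. Set all other $\lambda$ to zero. The resulting $y$ has $\nu_i(y)=\nu_i$. Let $\hat y^{(m)}$ be the vector with smallest $\Gamma$ among the $4m+1$ vectors obtained from epoch $m$. If nodes can evaluate their terms of $\Gamma$, pipelined sums on a breadth-first tree compute it in $O(D+m)$ rounds.

## V. Analysis of the algorithms

Assumption II.1 holds throughout. Set

$$M=3W+\delta(|\mathcal E|+2n),\qquad \ell=2\log_2(64M/\delta)\ge12 .$$

For $a\in\mathcal P$, define the nonnegative convex functions

$$B_a(p)=h_a(p)-h_a(x^\star)-\langle u_a^\star,p-x^\star\rangle,\qquad Q_a(u)=h_a^*(u)+h_a(x^\star)-\langle u,x^\star\rangle .$$

If $u\in\partial h_a(p)$, then

$$B_a(p)+Q_a(u)=\langle u-u_a^\star,p-x^\star\rangle.\tag{3}$$

### A. A single phase

Call a phase *centered* if $\|c_i-x^\star\|\le r/2$ for all $i$ when it starts. A superscript $k$ denotes values at the end of its $k$-th round. Let $J_a$ be the set of rounds accepted by link $a$, and let $S_a$ be one plus its number of rejections. The final value of $\alpha_ar$ is $w_a:=2^{S_a-1}\delta$.

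The first lemma shows that an unnecessary doubling pays for itself.

**Lemma V.1.** In a centered phase, every $z\in\mathbb R^d$ with $\|z-x^\star\|\le r/2$ satisfies

$$\sum_a\sum_{k\in J_a}\langle u_a^k,\,p_a^k-A_az\rangle\le36rM-2r\sum_aw_a .$$

*Proof.* Put $|\mathbf x|_a^2=\sum_{i:\,a\ni i}\|x_i\|^2$, so that $\|A_a\mathbf x\|^2\le2|\mathbf x|_a^2$. Let $\xi_a^k=A_a(\mathbf x^k-z)$. With $\alpha$ the step-size used by link $a$ in round $k$, define

$$P_a^k=\alpha\big(|\mathbf x^{k-1}-z|_a^2-|\mathbf x^k-z|_a^2-|\mathbf x^k-\mathbf x^{k-1}|_a^2\big)-\langle u_a^{k-1}+v_a^{k-1},\xi_a^k\rangle .$$

The point $z$ lies in every ball. Summing the optimality conditions of the projections in step 1 therefore gives

$$\sum_aP_a^k\ge0.\tag{4}$$

*One stage.* Fix a link and drop its index. Its rejections cut the phase into $S$ stages, each with a constant step-size $\alpha$. Every stage but the last ends with a rejected round, and the last may be empty. Within a stage, let

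$$\Phi^k=\alpha|\mathbf x^k-z|^2+\frac{\|u^k\|^2+\|v^k\|^2}{2\alpha}-\langle v^k,\xi^k\rangle .$$

Young's inequality gives $\Phi^k\ge0$. At the start of the stage $u=v=0$, so $\Phi\le8\alpha r^2$. Young's inequality also gives

$$-\langle v^{k-1},\xi^k-\xi^{k-1}\rangle\le\frac{\|v^{k-1}\|^2}{2\alpha}+\alpha|\mathbf x^k-\mathbf x^{k-1}|^2,$$

and hence

$$P^k\le\Phi^{k-1}-\frac{\|u^{k-1}\|^2}{2\alpha}-\langle u^{k-1},\xi^k\rangle-\alpha|\mathbf x^k-z|^2.\tag{5}$$

In an accepted round, $u^{k-1}=u^k-v^k$ and $\xi^k=p^k-Az+v^k/\alpha$. Substituting in (5) yields

$$P^k+\langle u^k,p^k-Az\rangle\le\Phi^{k-1}-\Phi^k.\tag{6}$$

In a rejected round, (5) and $|\mathbf x^k-z|^2\ge\|\xi^k\|^2/2$ yield

$$P^k\le\Phi^{k-1}-\frac{\|u^{k-1}+\alpha\xi^k\|^2}{2\alpha}.\tag{7}$$

Call the sum of the left sides of (6) and (7) over a stage its *cost*. By telescoping, each stage costs at most $8\alpha r^2$.

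By the Moreau decomposition, $\tilde u=\operatorname{prox}_{\alpha h^*}(u^{k-1}+\alpha A\mathbf x^k)$. By (1), $u^\star=\operatorname{prox}_{\alpha h^*}(u^\star+\alpha Ax^\star)$. Since the proximal operator is nonexpansive and $\|A(z-x^\star)\|\le r/2$,

$$\|\tilde u\|\le\|u^{k-1}+\alpha\xi^k\|+\alpha r/2+2\|u^\star\|.$$

If the round is rejected and $\alpha r\ge\|u^\star\|$, it follows that $\|u^{k-1}+\alpha\xi^k\|\ge7.5\,\alpha r$. By (7), such a stage costs at most $8\alpha r^2-28\alpha r^2=-20\alpha r^2$.

*All stages.* The successive values of $\alpha r$ are $\delta,2\delta,\dots,w$. Suppose that $S\ge2$ and $w\ge2\|u^\star\|$. The stages with $\alpha r<\|u^\star\|$ cost at most $16r\|u^\star\|$ together. The last two stages cost at most $-10rw+8rw$, and the remaining ones have negative cost. Otherwise $w\le\max\{\delta,2\|u^\star\|\}$, and the total cost is at most $16rw=18rw-2rw$.

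In both cases the link costs at most $36r(\|u^\star\|+\delta)-2rw$. Sum over the links and use (1) and (4). ∎

For the analysis only, define

$$\bar p_a=\frac1T\Big(\sum_{k\in J_a}p_a^k+(T-|J_a|)A_ax^\star\Big),\qquad U=\sum_{a\in\mathcal P}\sum_{k\in J_a}u_a^k .$$

**Lemma V.2.** In a centered phase, every link satisfies $S_a\le\ell$ and

$$\|A_a\bar{\mathbf x}-\bar p_a\|\le13\ell r/T.\tag{8}$$

Moreover,

$$\sum_{a\in\mathcal P}\sum_{k\in J_a}\big(B_a(p_a^k)+Q_a(u_a^k)\big)+\frac r2\|U\|+2r\sum_aw_a\le16\ell rM.\tag{9}$$

*Proof.* Consider $T(A_a\bar{\mathbf x}-\bar p_a)$. An accepted round contributes $v_a^k/\alpha_a$. Within a stage these terms telescope to a vector of norm at most $10r$. A rejected round contributes $A_a(\mathbf x^k-x^\star)$, of norm at most $3r$. So (8) holds with $S:=\max_aS_a$ in place of $\ell$. By (1),

$$\sum_a\sum_{k\in J_a}\langle u_a^\star,p_a^k-A_ax^\star\rangle=T\sum_a\langle u_a^\star,\bar p_a-A_a\bar{\mathbf x}\rangle\ge-13SrM .$$

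Subtract this from Lemma V.1, taking $z=x^\star-\frac r2U/\|U\|$, or $z=x^\star$ if $U=0$. The edge terms on the left vanish, because $p_a^k=A_az=A_ax^\star=0$ on edges. On private links $u_a^k\in\partial h_a(p_a^k)$, so (3) applies. Thus the left side of (9) is at most $(36+13S)rM$.

All its terms are nonnegative, so $2^S\delta\le49SM$. Since $S\le1.1\cdot2^{S/2}$, we get $2^{S/2}\le64M/\delta$, that is, $S\le\ell$. Finally, $36+13\ell\le16\ell$. ∎

### B. Analysis of the synchronous algorithm

The curvature assumption enters through one inequality.

**Lemma V.3.** Under Assumption II.2 there are $\kappa\ge0$ and $r_\circ\in(0,\infty]$ with the following property. For any points $(p_a)_{a\in\mathcal P}$, with $s=\min_a\|p_a-x^\star\|$ and $\eta=\max_{a,b}\|p_a-p_b\|$,

$$\sum_{a\in\mathcal P}B_a(p_a)+\kappa\eta\ge\frac\sigma2\,s\min\{s,r_\circ\}.\tag{10}$$

Under (C1) we may, and do, take $\kappa=0$ and $r_\circ=\infty$.

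*Proof.* Under (C1), $B_{(i,f)}(p)\ge\frac{\sigma_i}2\|p-x^\star\|^2$, and (10) follows by summation.

Under (C2) we take $r_\circ=1$ and use the convex-combination argument of [15]. If $s>1$, replace $p_a$ by $x^\star+(p_a-x^\star)/s$. This divides the right side by $s$ and, by convexity, the left side by at least $s$. So assume $s\le1$, and also $p_a\in\operatorname{dom}h_a$. Since $\sum_aB_a(x)=F(x)-F(x^\star)$, we may assume $\eta>0$. The constants $C_1,C_2,C_3,\gamma$ below are positive and independent of $(p_a)$.

Let $x^\circ$ be the common relative interior point, and let $V=\prod_a(\operatorname{aff}\operatorname{dom}h_a-x^\circ)$. The linear map $(e_a)\mapsto(e_a-e_b)_{a,b}$ on $V$ has a bounded right inverse on its range. Applying it to the image of $(p_a-x^\circ)$ gives $e\in V$ such that $\max_a\|e_a\|\le C_1\eta$ and $p_a-e_a$ does not depend on $a$.

Convex functions are continuous on the relative interior of their domain. Hence there are $\gamma,C_2$ with $\sum_aB_a(x^\circ+e_a')\le C_2$ whenever $e'\in V$ and $\max_a\|e'_a\|\le\gamma$. Put $\theta=C_1\eta/\gamma$. The point

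$$z=\frac{p_a+\theta(x^\circ-e_a/\theta)}{1+\theta}$$

does not depend on $a$. By (C2) and convexity,

$$\frac\sigma2\|z-x^\star\|^2\le\sum_aB_a(p_a)+\theta C_2 .$$

For an index $a$ attaining $s$, we have $\|z-p_a\|\le C_1\eta+\theta(\|x^\circ-x^\star\|+1)=:C_3\eta$. Thus $s^2\le\|z-x^\star\|^2+2C_3\eta$, and (10) holds with $\kappa=C_1C_2/\gamma+\sigma C_3$. ∎

We make no attempt to optimize constants. Define

$$K=\frac{2048\,\ell\,(M+(D+2)\kappa)}\sigma,\qquad \bar K=64K(1+|\log_2K|)^2,\qquad T_\circ=104(D+2)\ell+\frac K{8r_\circ}.$$

**Lemma V.4.** If a centered phase has $T\ge\max\{T_\circ,K/r\}$, then $\|\bar x_i-x^\star\|\le r/4$ for all $i$.

*Proof.* On edges $\bar p_a=0$. By (8), any two of the points $\bar x_i$ and $\bar p_a$, $a\in\mathcal P$, are therefore within $13(D+2)\ell r/T\le r/8$ of each other. By (9), convexity and $B_a(x^\star)=0$, we have $\sum_{a\in\mathcal P}B_a(\bar p_a)\le16\ell rM/T$. So the left side of (10) at $(\bar p_a)$ is at most

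$$\frac{\sigma Kr}{128\,T}\le\frac\sigma2\cdot\frac r8\min\Big\{\frac r8,r_\circ\Big\}.$$

Hence some $\bar p_a$, $a\in\mathcal P$, is within $r/8$ of $x^\star$. ∎

Let $N_0$ be the least number $2^m$, $m\ge1$, such that

$$2^m\ge\max\big\{(2m+1)^2T_\circ,\ 2\|x^\star\|,\ \bar K^{1/2},\ \bar K^{-1/2}\big\}.\tag{11}$$

All larger $m$ also satisfy (11).

**Theorem V.5.** Let Assumptions II.1 and II.2 hold. Epoch $m$ ends within $10\cdot2^m$ rounds of the start of the algorithm. If $2^m\ge N_0$, its final centers satisfy

$$\max_i\|c_i-x^\star\|\le3\bar K/2^m .$$

Under (C1) we then also have $\Gamma(\hat y^{(m)})-\Gamma^\star\le\sigma(\ell\bar K/2^m)^2$.

*Proof.* Epoch $m$ has at most $(\pi^2/3-1)2^m+4m+1\le5\cdot2^m$ rounds, which proves the first claim.

*Primal error.* Let $q^\star=\lceil\log_2\bar K\rceil$. By (11), $|q^\star|\le2m$, every $T_q\ge T_\circ$, and the first phase is centered.

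For $q\ge q^\star$, write $2^q=K2^\theta$ and $b=|\log_2K|$. Then $2^{\theta/2}\ge8(1+b)$. In particular $\theta\ge6$, so $\theta\le\frac342^{\theta/2}$. Thus $1+|q|\le1+b+\theta\le2^{\theta/2}$, and

$$r_qT_q\ge2^q/(1+|q|)^2\ge K .$$

By Lemma V.4 and induction, all phases $q\ge q^\star$ are centered. Put $r=r_{q^\star}\le2\bar K/2^m$. Phase $q^\star$ ends with every center within $r/4$ of $x^\star$. Each later phase, centered or not, moves a center by at most its radius, and these radii sum to less than $r$. So the final error is at most $5r/4\le3\bar K/2^m$.

*Dual gap.* It suffices to bound $\Gamma$ at the vector $y$ built from phase $q^\star$. In that phase $\ell M/T\le\sigma r/2048$ and $|J_a|\ge T-\ell\ge T/2$. By (9) and convexity,

$$\sum_{a\in\mathcal P}Q_a(\bar u_a)\le32\ell rM/T\le\sigma r^2/64 .$$

Next, $T\zeta=U+\sum_{a\in\mathcal P}(T-|J_a|)\bar u_a$ and $\|\bar u_a\|\le10w_a$. So (9) gives

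$$\|\zeta\|\le(32+80\ell)\,\ell M/T\le\ell\sigma r/24 .$$

If $\sigma_i>0$, the function $Q_{(i,f)}$ is nonnegative and has a $1/\sigma_i$-Lipschitz gradient. Hence $\|\nabla Q_{(i,f)}\|^2\le2Q_{(i,f)}/\sigma_i$, and

$$Q_{(i,f)}(u+e)\le2Q_{(i,f)}(u)+\|e\|^2/\sigma_i .$$

If $\sigma_i=0$, then $\nu_i=\bar u_{(i,f)}$. Since $\sum_i(\nu_i+\mu_i)=0$,

$$\Gamma(y)-\Gamma^\star=\sum_i\big(Q_{(i,f)}(\nu_i)+Q_{(i,g)}(\mu_i)\big)\le\frac{\sigma r^2}{32}+\frac{\|\zeta\|^2}\sigma\le\frac{\sigma\ell^2r^2}{512}.$$

The claim follows from $r\le2\bar K/2^m$. ∎

### C. Analysis of the asynchronous algorithm

It remains to count the wake-ups needed to complete a given number of rounds.

**Lemma V.6.** Under Assumption IV.1, the probability that some node has sent fewer than $k$ messages after $t$ wake-ups is at most $n(2\Delta+2)^ke^{-t/(2n)}$.

*Proof.* Node $i$ sends its $l$-th message at its first wake-up after all nodes of $\mathcal N_i\cup\{i\}$ have sent $l-1$ messages. Trace back, each time, through the last of these nodes to do so. This gives a word $i_1,\dots,i_k=i$ whose consecutive letters are equal or adjacent. The $k$-th message of $i$ is sent when this word first appears as a subsequence of the awake nodes.

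There are at most $n(\Delta+1)^k$ such words. For a fixed word, each wake-up supplies the next required letter with probability $1/n$. So the word is incomplete at time $t$ with probability

$$\Pr(\mathrm{Bin}(t,1/n)<k)\le2^k\Big(1-\frac1{2n}\Big)^t .$$

A union bound finishes the proof. ∎

We can now state the main result.

**Theorem V.7.** Let Assumptions II.1, II.2 and IV.1 hold, and run Algorithm 2 with any $\delta>0$. For $\varepsilon>0$ and $\rho\in(0,1)$, set

$$\bar t(\varepsilon,\rho)=42\,n\ln(2\Delta+2)\,\max\Big\{N_0,\ \ell\bar K\sqrt{\sigma/\varepsilon}\Big\}+2n\ln\frac n\rho .$$

With probability at least $1-\rho$, simultaneously for all $t\ge\bar t(\varepsilon,\rho)$,

$$\frac\sigma2\max_i\|\hat x_i(t)-x^\star\|^2\le\varepsilon .$$

Under (C1), on the same event and for the same $t$, we have $\Gamma(\hat y^{(m(t))})-\Gamma^\star\le\varepsilon$, where $m(t)$ is the last epoch completed by all nodes.

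*Proof.* Let $N$ be the maximum in the definition of $\bar t$, and let $m$ be least with $2^m\ge N$. A node that has sent $k=10\cdot2^m+1\le21N$ messages has completed epoch $m$. By Lemma V.6, with probability at least $1-\rho$ all nodes have done so after $\lceil\bar t\rceil$ wake-ups. Theorem V.5 applies to that epoch and to every later one. Both errors are then at most $\sigma(\ell\bar K/N)^2\le\varepsilon$. ∎

**Remark V.8.** Under (C1), if $\delta\le W/(|\mathcal E|+2n)$, then $M\le4W$, $\ell=O(\log(W/\delta))$ and

$$\ell\bar K\sqrt{\sigma/\varepsilon}=O\Big(\ell^2(1+|\log K|)^2\,\frac W{\sqrt{\sigma\varepsilon}}\Big).$$

So $\delta$ can be taken very small at a logarithmic price. The start-up term is $N_0=\widetilde O(D)+O(\|x^\star\|+\bar K^{1/2}+\bar K^{-1/2})$. □

### D. A lower bound

We use the linear-span model of [9], [16], with $g_i=0$. Each node holds a subspace of $\mathbb R^d$, initially $\{0\}$, which contains its estimate. As often as it likes, it may add $\operatorname{prox}_{\alpha f_i}(x)$, or $\nabla f_i^*(x)$ if $\sigma_i>0$, for any $\alpha>0$ and any $x$ in its subspace. A message passes the sender's whole subspace to a neighbor.

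In the asynchronous version we allow one initial exchange of messages. Each wake-up may then trigger two successive exchanges among the nodes within distance two of the awake node. This covers Algorithm 2, and the node-based algorithm of [1] started at zero.

**Theorem V.9.** Fix the graph, moduli $\sigma_i\ge0$ with sum $\sigma>0$, and edge weights $\omega_e>0$ with sum $\Omega$. Let $H\ge\Omega/\min_e\omega_e$ be an integer. There is a problem satisfying (C1) in dimension $d=2H+2$ with the following properties.

1. It has a dual solution with $\|\lambda_i^j\|+\|\lambda_j^i\|\le\omega_e$ on every edge $e=\{i,j\}$. In particular, $W\le\Omega$.
2. After $H$ synchronous rounds of any linear-span algorithm, every node has
$$\|\hat x_i-x^\star\|\ge\frac{\Omega}{12\,\sigma(H+1)}.$$
3. Under Assumption IV.1, the same bound holds with probability at least $1/2$ after $t$ wake-ups, provided $H\ge11(\Delta+1)^4t/n+2\log_2(2n)$.

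*Proof.* We place a standard chain construction across a large cut. Split the nodes into $V_1,V_2$ so that the edges between them have total weight $c\ge\Omega/2$. Let $e_1,\dots,e_d$ be the coordinate vectors, let $e_0=0$, and put $\tau=\Omega/(4\sigma d^{3/2})$. Define

$$X_1=\{x:x^{(1)}=\tau,\ x^{(2)}=x^{(3)},\dots,x^{(d-2)}=x^{(d-1)}\},$$
$$X_2=\{x:x^{(1)}=x^{(2)},\dots,x^{(d-1)}=x^{(d)}\}.$$

For $i\in V_l$, set $f_i=\frac{\sigma_i}2\|\cdot\|^2+I_{X_l}$. The only feasible point is $x^\star=\tau\sum_ke_k$.

*Multipliers.* We have $-\sigma x^\star=-\sigma\tau\sum_{k=1}^d(d-k+1)(e_k-e_{k-1})$. Let $\pi_1$ collect the terms with odd $k$ and $\pi_2$ those with even $k$. Then $\pi_l$ is normal to $X_l$, and $\|\pi_2\|\le\sigma\tau d^{3/2}=\Omega/4$.

Let $\beta_i$ be the weight of the cut edges at $i$, divided by $c$. The $\beta_i$ sum to one on each side. The vectors $\nu_i=\sigma_ix^\star+\beta_i\pi_l$, $i\in V_l$, are subgradients at $x^\star$ and sum to zero. Substituting $\pi_1=-\pi_2-\sigma x^\star$ gives

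$$\nu_i=(-1)^l\beta_i\pi_2+(\sigma_i-\sigma\beta_i\mathbf 1_{i\in V_1})\,x^\star .$$

The first terms are balanced by a flow of norm $(\omega_e/c)\|\pi_2\|\le\omega_e/2$ on each cut edge. The second terms are balanced on a spanning tree, by flows of norm at most $\sigma\|x^\star\|=\Omega/(4d)\le\min_e\omega_e/2$. This proves claim 1.

*Rounds.* Let $E_k=\operatorname{span}(e_1,\dots,e_k)$. Each local operation projects a multiple of its argument onto $X_l$. So $E_k$ is invariant under the operations of $V_1$ for odd $k$, and under those of $V_2$ for even $k$.

Call a sequence of messages a relay if each is sent by the recipient of the previous one, after receiving it. By induction, if no relay has more than $H$ messages, all subspaces lie in $E_{H+1}=E_{d/2}$. The error is then at least $\tau\sqrt{d/2}=\Omega/(4\sqrt2\,\sigma d)$. This proves claim 2.

*Wake-ups.* Let $h=\lceil H/2\rceil$ and $b=(\Delta+1)^4$. A relay of more than $H$ messages involves at least $h$ wake-ups, with consecutive awake nodes within distance four. The expected number of such sequences of $h$ wake-ups is at most

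$$\binom th\Big(\frac bn\Big)^{h-1}\le n\Big(\frac{\mathrm e\,bt}{hn}\Big)^h\le n2^{-h}\le\frac12 .$$

This proves claim 3. ∎

So, as $\varepsilon\to0$, order $\Omega/\sqrt{\sigma\varepsilon}$ rounds are necessary, however the multiplier sizes and the curvature are distributed. Theorem V.5 attains this order up to logarithms without knowing either distribution. Theorem V.7 does the same in wake-ups when the degree is bounded. We do not determine the best dependence on $\Delta$ in the asynchronous model.

## VI. Optimization scenarios

### A. Networks with bottlenecks

Routing all multipliers to one node along shortest paths gives

$$W\le\sum_i\|\mu_i^\star\|+D\sum_i\|\nu_i^\star+\mu_i^\star\| .$$

So the leading term is controlled by the diameter, although Algorithm 2 has no master node, and it does not involve the spectral gap.

In the following examples, $\sigma_i=1$, $g_i=0$, and the optimal subgradients are unique and equal to $\pm v$ for a unit vector $v$.

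- Join two cliques of size $n/2$ by one edge, with one sign on each clique. Then $W\le3n/2$, so $W/\sqrt\sigma\le\frac32\sqrt n$. The bridge carries a flow of norm $n/2$, so $\mathcal R\ge n^{3/2}/4$. The ratio of the two quantities is at least $n/6$.
- Join the roots of two complete binary trees in the same way. Then $W/\sqrt\sigma=O(\sqrt n\log n)$, while $\mathcal R$ is at least of order $n$. So the gain is polynomial even with bounded degree.
- Take a path with $n$ even and alternating signs. Then $W=n/2$, which is smaller than the diameter estimate by a factor of order $n$.

### B. Constrained regression with few local samples

Let $f_i(x)=\|Z_ix-b_i\|^2$ and $g_i=\frac\gamma n\|\cdot\|_1+I_{X_i}$, where the boxes $X_i$ have a common interior point. The theorem of [1] needs every $Z_i$ to have full column rank. Condition (C1) holds as soon as one of them does. Condition (C2) holds as soon as the stacked matrix does, even if each node has a single sample. In each case Theorem V.7 gives squared error $O(1/t^2)$ at all nodes, with the same algorithm.

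## VII. Conclusions

We have strengthened the high-probability theorem of [1] by removing the need for strong convexity at every node and by proving an explicit accelerated bound in terms of the transport cost of the multipliers. This cost is never worse than the Euclidean quantity in earlier bounds, and it is optimal up to logarithms in the sense of Theorem V.9. The proof rests on the fact that a link which doubles its step-size unnecessarily releases enough energy to pay for the doubling. It remains open whether the logarithms are necessary, and whether the same bound can be reached by nodes that never skip a turn.
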